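# Structure Learning with Side Information: A Correction and a Short Proof of the Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sihag and Tajer [2019] give sufficient and necessary sample sizes for learning two Ising models that share a subgraph. Their main theorem, the sufficient condition, grows as $\zeta^2$, where $\log\zeta$ bounds the total weight at a vertex. This theorem cannot be proved at its stated strength because it is false: there are two regular graphs that no decoder can distinguish without about $\zeta^4$ samples. We prove a corrected theorem with the optimal power $\zeta^4$ and with no dependence on the number of edges $k$. The proof consists of one Cauchy–Schwarz inequality, one hyperbolic identity, and a geometric series. It yields the published statement, with its constants, up to a threshold on $\zeta$ that is sharp within logarithmic factors. We also give short proofs of both published necessary conditions, with their constants.

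## 1 Introduction

Structure learning is the task of recovering the graph of a Markov random field from samples. When two graphs agree on a known set of vertices, samples from one are side information about the other. Sihag and Tajer [2019], henceforth ST, study this problem for edge-bounded Ising models. Their Theorem 1 is a sufficient condition on the sample size, and their Theorems 2 and 3 are necessary conditions. This paper revisits all three.

### 1.1 Related Work

ST prove their sufficient condition by following Santhanam and Wainwright [2012]. That argument analyzes the global maximum likelihood (ML) decoder, bounds a divergence between two models by a matching number, and counts competing graphs through vertex covers. The divergence bound is the step that fails.

Other guarantees come from estimating one neighborhood at a time, following Besag [1975] and Ravikumar et al. [2010]. Vuffray et al. [2016] obtain the power $\zeta^6$ through gradient concentration and restricted strong convexity. Dedieu et al. [2021] obtain $\zeta^8$ for cardinality-constrained estimators. Unlike the present paper, these studies allow unknown edge weights.

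Our proof combines Besag's conditional likelihood with the classical Bhattacharyya union bound, which ST also use. Lemma 1 is a degree-free form of a covariance bound in Vuffray et al. [2016], who follow Montanari [2015]. Related variance bounds appear in Dagan et al. [2021]. We prove it by the Cramér–Rao argument, bounding the second moment of the score by single spin flips as in Chatterjee [2007, Lemma 1.2].

For the necessary conditions, we adapt the weakly and strongly coupled ensembles of Scarlett and Cevher [2016] and ST. The correlation bound in Ensemble 2 is from the former paper, and forest ensembles appear in Scarlett and Cevher [2019]. Nearly complete graphs were used as hard instances by Santhanam and Wainwright [2012].

### 1.2 Contributions

We prove a corrected sufficient condition (Theorem 1) and disprove the published one (Theorem 2). The entire proof of Theorem 1 is Appendix A.1. It needs no partition functions, matchings, vertex covers, or separate treatment of shared edges. Corollary 1 recovers the published statement under an explicit restriction on $\zeta$. Theorem 3 gives both necessary conditions. The only result we cite without proof is Fano's inequality, and only for the necessary conditions.

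## 2 Graph Model

Let $\mathcal G_i=(V,E_i)$, $i\in\{1,2\}$, be graphs on $V=\{1,\dots,p\}$. Given a known $\lambda>0$, a graph $\mathcal G=(V,E)$ defines the Ising model

$$f_{\mathcal G}(x)=\frac1Z\exp\Big(\lambda\sum_{\{u,v\}\in E}x_ux_v\Big),\qquad x\in\{-1,1\}^p .$$

We write $\mathcal N(u)$ for the neighborhood of $u$. For $T\subseteq V\setminus\{u\}$, define

$$\phi_T(x)\triangleq\lambda\sum_{w\in T}x_w,\qquad g_{u,T}(x)\triangleq\frac{\exp(x_u\phi_T(x))}{2\cosh\phi_T(x)} .$$

The conditional law of $X_u$ given the other spins is $g_{u,\mathcal N(u)}$. It has mean $\tanh\phi_{\mathcal N(u)}$ and variance $\operatorname{sech}^2\phi_{\mathcal N(u)}$.

## 3 Joint Structure Learning with Side Information

### 3.1 Graph Similarity Model

Fix $V_c\subseteq V$ with $|V_c|=q=\eta p$, and set $\bar q\triangleq p-q$ and $\bar\gamma\triangleq1-\gamma$.

**Definition 1.** *The class $\mathcal I_\eta$ consists of the pairs of graphs that have at most $k$ edges each, have the same $\gamma k$ edges inside $V_c$, and satisfy $\lambda|\mathcal N(u)|\le\omega\triangleq\log\zeta$ at every vertex.*

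### 3.2 Recovery Criterion and Figure of Merit

A decoder receives $n$ independent samples from each graph and returns a pair $(\hat E_1,\hat E_2)$ in the class. Its error probability is

$$\mathsf P(\mathcal I_\eta,d)\triangleq\max_{(\mathcal G_1,\mathcal G_2)\in\mathcal I_\eta}\mathbb P\Big[\max_i|E_i\triangle\hat E_i|>d\Big].$$

ST use "$>d$" in their proofs and "$\ge d$" in their definition. For $d>0$, all results below hold under either convention. Throughout, $\delta\in(0,1)$.

## 4 Sample Complexity: Main Results

Table 1: Status of the results in ST.

| Result in ST | Status | In this paper |
|---|---|---|
| Theorem 1 | False in general | Disproved in Theorem 2, corrected in Theorem 1 |
| Theorem 1 under condition (4) | True | Corollary 1 |
| Theorems 2 and 3 | True, with the asymptotics of Section 4.2 | Theorem 3 |
| Corollary 1, with $\lambda=\Theta(1/p)$ | True | Extended in Corollary 2 |

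### 4.1 Sufficient Conditions

Theorem 1 of ST asserts that some decoder achieves $\mathsf P(\mathcal I_\eta,d)\le\delta$ whenever

$$n\ge r\max\{A_1,2A_2\},\qquad r\triangleq\frac{3\zeta^2+1}{\sinh^2(\lambda/4)},\tag{1}$$

where $k'\triangleq\min\{k,\binom{\bar q}2+q\bar q\}$ and

$$A_1\triangleq2k'+\gamma k+\log(2k'-d)+2(k'+1)\log p+\log(4/\delta),$$

$$A_2\triangleq2k'+\gamma k+\log(2\gamma k-d)+2(\gamma k+1)\log q+\log(2/\delta).$$

Here $d$ is a nonnegative integer for which the logarithms are defined.

Our decoder treats each graph and each vertex $u$ separately. From the samples $X^{(1)},\dots,X^{(n)}$ of that graph, it selects

$$\hat{\mathcal N}(u)\in\arg\max_{T\subseteq V\setminus\{u\},\ \lambda|T|\le\omega}\ \prod_{t=1}^n g_{u,T}(X^{(t)}).\tag{2}$$

It returns the pair in $\mathcal I_\eta$ with these neighborhoods, or an arbitrary pair if there is none.

**Theorem 1** (Corrected sufficient condition). *If*

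$$n\ge r_*\log\frac{4p^2}{\delta},\qquad r_*\triangleq\frac{2(1+\omega)\cosh^4\omega}{\sinh^2(\lambda/2)},\tag{3}$$

*then the decoder (2) recovers both graphs exactly with probability at least $1-\delta$. In particular, $\mathsf P(\mathcal I_\eta,d)\le\delta$ for every $d\ge0$.*

**Corollary 1** (The published condition). *Condition (1) is sufficient whenever*

$$(1+\omega)\cosh^2\omega\le\frac{8\max\{A_1,2A_2\}}{\log(4p^2/\delta)}.\tag{4}$$

*This holds for all parameter values if $\zeta\le3$. It also holds if $\delta\ge4/p^2$ and $(1+\log\zeta)\zeta^2\le4k'$.*

Some restriction of this kind is unavoidable.

**Theorem 2** (Counterexample). *Let $m$ be a positive even integer with $2m\le e^{\lambda(m-6)}$, and let $\zeta=e^{\lambda(m-2)}$. Suppose that $\bar q\ge m$, $\bar\gamma k\ge m^2/2$, $\gamma k\le q/2$, and $d<m/2$. Every decoder with $\mathsf P(\mathcal I_\eta,d)\le\delta$ requires*

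$$n\ge\frac{(1-2\delta)\,\zeta^4}{m^2e^{4\lambda}}.\tag{5}$$

To compare these bounds, take $\lambda=1$, $\eta=\gamma=\frac12$, $p=4k$, $d=1$, $\delta=\frac14$, and an even $k\ge m^2$.

1. **Condition (1) is not sufficient.** For $k=m^2$, it asks for $O(e^{2m}m^2\log m)$ samples, while (5) requires $\Omega(e^{4m}/m^2)$. The same comparison shows that the power $\zeta^4$ in (3) cannot be lowered.

2. **Corollary 1 is nearly sharp.** The right side of (1) is $O(\zeta^2k\log k)$. So (1) fails once $\zeta^2/\log^2\zeta$ exceeds a constant multiple of $k\log k$, whereas it is valid when $(1+\log\zeta)\zeta^2\le4k$.

3. **The error is inherited.** The two graphs behind Theorem 2 violate the divergence bound that ST quote, in their equation (40), from Santhanam and Wainwright [2012, Lemma 4]. They also contradict the known-weight guarantees in Theorems 3(a) and 4(a) of that paper, as stated in its arXiv version.

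### 4.2 Necessary Conditions

In this subsection $p\to\infty$, the ratios $\eta$ and $\gamma$ stay bounded away from $0$ and $1$, and $d=\theta k$. The constants $\theta\in(0,\frac14)$, $\delta$, $c>0$, and $\mu\in[0,1)$ are fixed, while $\lambda$ may vary arbitrarily. ST's necessary conditions do not involve $\zeta$, and their ensembles have degrees of order $\sqrt k$. Accordingly, Theorem 3 imposes no bound on the neighborhood weight.

Let $h$ be the binary entropy function, and define

$$b\triangleq(1-\tfrac\gamma2)\log2-h(\theta)<1,\qquad D\triangleq3\lambda k\sum_{\alpha=\gamma,\bar\gamma}\alpha^2e^{-\lambda(\sqrt{\alpha k}-1)/2},$$

$$\tau(z)\triangleq\frac{e^{2\lambda}\cosh z-1}{e^{2\lambda}\cosh z+1}=\tanh\big(\lambda+\tfrac12\log\cosh z\big).$$

The three bounds of ST are

$$B_1\triangleq\frac{2\bar\gamma\log\bar q+\gamma\log q-2\theta\log p}{\lambda\tanh\lambda},\qquad B_2\triangleq\frac bD,\qquad B_3\triangleq\frac{b}{\lambda\,\tau(4\lambda cp^\mu)}.$$

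**Theorem 3** (ST, Theorems 2 and 3). *Suppose that $k\to\infty$ and that a decoder achieves $\mathsf P(\mathcal I_\eta,d)\le\delta$.*

*(a) If $k\le p/4$ and $\gamma k\le q/2$, then $n\ge\max\{B_1,B_2\}(1-\delta-o(1))$.*

*(b) If $k=\lfloor cp^{1+\mu}\rfloor$, then $n\ge\max\{B_3,B_2\}(1-\delta-o(1))$.*

**Corollary 2** (Optimal Sample Complexity). *Fix $\zeta>1$, and let $\lambda\to0$ and $k=O(p)$, where $k$ may be bounded. The optimal sample size is $\Theta(\lambda^{-2}\log p)$.*

For $\lambda=\Theta(1/p)$, this is the rate $p^2\log p$ in ST's Corollary 1. For $\lambda=\Theta(k^{-1/2})$ it is $k\log p$, so for fixed $\zeta$ it closes the gap of a factor $k$ in the first row of their Table 1.

## 5 Numerical Evaluations

The failure of (1) can be checked at a finite size. In the setting following Theorem 2, take $m=20$, $k=400$, and $p=1600$, so that $\zeta=e^{18}$. The formulas give the following approximate values.

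| Quantity | Samples |
|---|---|
| Claimed sufficient by (1) | $1.5\times10^{21}$ |
| Necessary by (5) | $4.3\times10^{26}$ |
| Sufficient by (3) | $2.9\times10^{33}$ |

## 6 Conclusion

Comparing conditional likelihoods at a single vertex gives a short proof that $O(\lambda^{-2}\zeta^4(1+\log\zeta)\log(p/\delta))$ samples suffice. The fourth power is necessary, because two regular graphs can look identical until two spins dissent in the same sample. The published sufficient condition therefore needs a restriction such as (4), while the published necessary conditions stand.

# A Proofs of Sufficient Conditions

## A.1 Proof of Theorem 1

**Lemma 1.** *Let $X\sim f_{\mathcal G}$, where $\lambda|\mathcal N(w)|\le\omega$ for all $w$. If $Y=\sum_{w\in U}\sigma_wX_w$ for a nonempty set $U$ and signs $\sigma_w=\pm1$, then*

$$\mathbb E[Y^2]\ge\frac{|U|}{(1+\omega)\cosh^2\omega}.$$

*Proof.* Put $R_w\triangleq X_w-\tanh\phi_{\mathcal N(w)}(X)$ and $v_w\triangleq\operatorname{sech}^2\phi_{\mathcal N(w)}(X)$. Any function of the spins can be written as $F=F_0+X_w\,\partial_wF$, where $F_0$ and $\partial_wF$ do not depend on $X_w$. Conditioning on the other spins gives

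$$\mathbb E[R_wF]=\mathbb E[v_w\,\partial_wF].\tag{6}$$

Let $W\triangleq\sum_{w\in U}\sigma_wR_w$ and $s\triangleq\sum_{w\in U}\mathbb E[v_w]\ge|U|/\cosh^2\omega$. For $w\in U$ we have $\partial_wY=\sigma_w$. Since $\tanh$ is 1-Lipschitz, we also have $|\partial_wW|\le1+\lambda|\mathcal N(w)|\le1+\omega$. Hence (6) gives

$$\mathbb E[WY]=s,\qquad\mathbb E[W^2]\le(1+\omega)s.$$

By Cauchy–Schwarz, $\mathbb E[Y^2]\ge s/(1+\omega)$. $\square$

Fix one of the two graphs, a vertex $u$ with neighborhood $S$, and a competitor $T$ in (2) with $|S\triangle T|=j\ge1$. Then $\phi_S-\phi_T=\lambda Y$, where $Y$ is a signed sum of $j$ spins. Summing over $X_u=\pm1$ and using $\cosh y\cosh z=\cosh^2\frac{y+z}2+\sinh^2\frac{y-z}2$, we get

$$\mathbb E\bigg[\sqrt{\frac{g_{u,T}}{g_{u,S}}}\ \bigg|\ X_{V\setminus\{u\}}\bigg]=\frac{\cosh\frac{\phi_S+\phi_T}2}{\sqrt{\cosh\phi_S\cosh\phi_T}}=\sqrt{1-\frac{\sinh^2(\lambda Y/2)}{\cosh\phi_S\cosh\phi_T}}\le1-\frac{\sinh^2(\lambda/2)}{2\cosh^2\omega}\,Y^2 .$$

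The inequality uses $\sqrt{1-z}\le1-z/2$, the bounds $|\phi_S|,|\phi_T|\le\omega$, and $|\sinh(\lambda Y/2)|\ge|Y|\sinh(\lambda/2)$ for the integer $Y$.

By Lemma 1, the right side has expectation at most $1-j/r_*$. Markov's inequality, independence of the samples, and (3) now give

$$\mathbb P\bigg[\prod_{t=1}^n\frac{g_{u,T}(X^{(t)})}{g_{u,S}(X^{(t)})}\ge1\bigg]\le\bigg(\mathbb E\sqrt{\frac{g_{u,T}}{g_{u,S}}}\bigg)^n\le e^{-nj/r_*}\le\Big(\frac{\delta}{4p^2}\Big)^j.$$

There are two graphs, $p$ vertices, and at most $p^j$ competitors at distance $j$. The probability that any neighborhood is decoded incorrectly is therefore at most

$$2p\sum_{j\ge1}\Big(\frac{\delta}{4p}\Big)^j\le\delta.\qquad\square$$

## A.2 Proof of Corollary 1

Since $\sinh(\lambda/2)\ge2\sinh(\lambda/4)$ and $3\zeta^2+1\ge4\cosh^2\omega$, we have $r_*/r\le(1+\omega)\cosh^2\omega/8$. Thus (1) and (4) imply (3).

Next, $A_1\ge\log(4p^2/\delta)+2k'\log p$. So the right side of (4) is always at least $8$, and it is at least $8+4k'$ when $\delta\ge4/p^2$. The left side is less than $6$ when $\zeta\le3$, and it never exceeds $(1+\log\zeta)\zeta^2$. $\square$

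# B Proofs of Necessary Conditions

The *cut* of a configuration is the number of edges whose endpoints disagree. The probability of a configuration is proportional to $e^{-2\lambda\,\mathrm{cut}}$.

## B.1 Proof of Theorem 2

Take two edge-disjoint perfect matchings of the complete graph $K_m$. Delete the first to obtain $H$, and delete the second instead to obtain $H'$. These graphs are isomorphic, $(m-2)$-regular, and at edit distance $m$.

Call a configuration *typical* if at most one spin differs from the majority. Its cut is $0$ in both graphs or $m-2$ in both graphs. The partition functions are also equal. Hence $f_H$ and $f_{H'}$ coincide on typical configurations.

If the minority has size $j\in[2,m/2]$, then in either graph

$$2\,\mathrm{cut}\ge2j(m-1-j)=4(m-3)+2(j-2)(m-3-j)\ge4(m-3)+(j-2)(m-6).$$

There are at most $2\binom mj\le m^j$ such configurations. Each has probability at most $\frac12e^{-2\lambda\,\mathrm{cut}}$, because the two constant configurations have cut $0$. The probability $\varepsilon$ of an atypical sample thus satisfies

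$$\varepsilon\le\frac{m^2}2e^{-4\lambda(m-3)}\sum_{i\ge0}\big(me^{-\lambda(m-6)}\big)^i\le m^2e^{4\lambda}\zeta^{-4}.$$

Place the $m$ vertices outside $V_c$, and let $M$ be a matching with $\gamma k$ edges inside $V_c$. The pairs $(H\cup M,M)$ and $(H'\cup M,M)$ belong to $\mathcal I_\eta$, and their data distributions are within total variation $n\varepsilon$. Since $d<m/2$, no output is correct for both. Their error probabilities therefore sum to at least $1-n\varepsilon$. So $2\delta\ge1-n\varepsilon$, which gives (5). $\square$

For $\lambda=1$, the divergence used by ST satisfies

$$J=-2\log\sum_x\sqrt{f_H(x)f_{H'}(x)}\le-2\log(1-\varepsilon)=O(m^2\zeta^{-4}).$$

Their equation (40) asserts that $J=\Omega(\zeta^{-2})$.

## B.2 Fano's Lemma

**Lemma 2** (Fano's inequality for approximate recovery; Duchi and Wainwright [2013]). *Let $\mathcal T\subseteq\mathcal I_\eta$. Suppose that each possible output is correct, within distortion $d$, for at most $N_d<|\mathcal T|$ members of $\mathcal T$. Suppose also that the model of every graph occurring in $\mathcal T$ has KL divergence at most $\epsilon$ from the uniform law, so that the mutual information is at most $2n\epsilon$. Then*

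$$\mathsf P(\mathcal I_\eta,d)\ge1-\frac{2n\epsilon+\log2}{\log(|\mathcal T|/N_d)}.$$

We build Ensembles 1 and 2 one edge at a time. First we add $\gamma k$ common edges inside $V_c$, and then $\bar\gamma k$ other edges to each graph. If every step offers $\Omega(p^2)$ choices, dividing by the number of orderings gives $|\mathcal T|\ge(\Omega(p^2)/k)^{(2-\gamma)k}$. The usual bound on a Hamming ball allows $N_d=(ep^2/d)^{2d}$. Since $p^2/k\to\infty$, Lemma 2 gives

$$n\ge(1-\delta-o(1))\,\frac{(2-\gamma-2\theta)\,k\log(p^2/k)}{2\epsilon}.\tag{7}$$

This does not require $k\to\infty$.

## B.3 Ensemble Constructions and Proofs for Approximate Recovery

**Ensemble 1: forests, giving $B_1$ in case (a).** Allow only edges that join different components. During the first stage, components have at most $\gamma k\le q/2$ vertices, which leaves at least $q^2/4$ choices. During the second, they have at most $k\le p/4$ vertices, which leaves at least $3p\bar q/8$ choices with an endpoint outside $V_c$.

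In a forest, the edge products $X_uX_v$ are independent with mean $\tanh\lambda$. The divergence from the uniform law is therefore

$$k(\lambda\tanh\lambda-\log\cosh\lambda)\le\tfrac12k\lambda\tanh\lambda,$$

because concavity of $\tanh$ gives $\log\cosh\lambda=\int_0^\lambda\tanh z\,dz\ge\frac12\lambda\tanh\lambda$. Substituting in (7) gives the bound $B_1$, since $p^2/k\ge p\ge\max\{q,\bar q\}$.

**Ensemble 2: bounded degrees, giving $B_3$ in case (b).** Allow only edges that keep all degrees at most $\Delta\triangleq\lceil4k/\min\{q,\bar q\}\rceil=O(p^\mu)$. At most $2k/\Delta\le\frac12\min\{q,\bar q\}$ vertices ever reach degree $\Delta$. Since $k=o(p^2)$, there remain $\Omega(p^2)$ choices both inside and outside $V_c$.

For an edge $\{u,v\}$, condition on all other spins, and let $y,z\in[-\lambda\Delta,\lambda\Delta]$ be the fields they exert on $u$ and $v$. The odds of $X_u=X_v$ are

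$$e^{2\lambda}\frac{\cosh(y+z)}{\cosh(y-z)}\le e^{2\lambda}\cosh(2\lambda\Delta),$$

so $\mathbb E[X_uX_v]\le\tau(2\lambda\Delta)$. Jensen's inequality gives $Z\ge2^p$, so we may take $\epsilon=k\lambda\tau(2\lambda\Delta)$. Then (7) yields

$$n=\Omega\Big(\frac{\log p}{\lambda\,\tau(2\lambda\Delta)}\Big).\tag{8}$$

For $C\ge1$ and $z\ge0$, we have $\tanh(Cz)\le C\tanh z$, and integration gives $\log\cosh(Cz)\le C^2\log\cosh z$. Hence $\tau(Cz)\le C^2\tau(z)$, and so $\tau(2\lambda\Delta)=O(\tau(4\lambda cp^\mu))$. The factor $\log p$ in (8) absorbs the constants, and $n\ge B_3$ for large $p$.

*Proof of Corollary 2.* If $k=O(p)$, then $\Delta=O(1)$. As $\lambda\to0$, this ensemble eventually satisfies $\lambda\Delta\le\log\zeta$, and $\tau(2\lambda\Delta)=O(\lambda)$. Thus (8) matches (3) up to a constant. $\square$

**Ensemble 3: frozen blocks, giving $B_2$ in both cases.** First suppose that $\lambda\sqrt k\le2/\min\{\gamma,\bar\gamma\}^2$. Then $B_2\le1/D=O(1/(\lambda k))$. Ensembles 1 and 2 already give $n=\Omega(1/\lambda)$, so $n\ge B_2$ for large $k$. In the remaining case,

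$$D\ge6\sqrt k\,(y_\gamma+y_{\bar\gamma}),\qquad y_\alpha\triangleq e^{-\lambda\sqrt{\alpha k}/2}.\tag{9}$$

For $\alpha=\gamma$ and $\alpha=\bar\gamma$, put $K=\alpha k$ and construct a block as follows.

- Take $s=\lceil\sqrt K/2\rceil$ hubs and $\lceil\sqrt K\rceil+1$ other vertices. For large $k$, the block has $m\le2\sqrt k$ vertices.
- Join each hub to every other vertex of the block.
- Form $\lfloor K/4\rfloor$ disjoint couples of potential edges among the non-hubs, and choose one edge from each couple by a fair coin.

The block has $(\frac78+o(1))K\le K$ edges. Place the first block inside $V_c$ and the second outside it. Add fixed edges among the unused vertices of $V_c$ to reach exactly $\gamma k$ shared edges. There is room for this because $k=o(p^2)$. Set $\mathcal G_1=\mathcal G_2$.

If a block has $j\le m/2$ minority spins, each hub meets at least $j$ cut edges, so the cut is at least $sj/2$. The block is therefore constant with probability at least

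$$\Big(\sum_{j=0}^m\binom mj y_\alpha^j\Big)^{-1}=(1+y_\alpha)^{-m}\ge1-my_\alpha .$$

By (9), both blocks are constant in each of the $2n$ samples except with probability at most $4n\sqrt k(y_\gamma+y_{\bar\gamma})\le nD$. Given this event, the law of the data does not depend on the coins. Averaging the success probability over the coins gives

$$1-\delta\le nD+\max_{\hat E}\ \mathbb P_{\rm coins}\big[|E_1\triangle\hat E|\le\theta k\big].$$

There are at least $k/4-2$ couples. For a fixed $\hat E$, they contribute independent amounts to $|E_1\triangle\hat E|$, each in $\{0,1,2\}$ and with mean $1$. Since $\theta<\frac14$, Chebyshev's inequality bounds the last probability by $O(1/k)$. Hence $n\ge(1-\delta-o(1))/D$. As $b<1$, this completes the proof of Theorem 3. $\square$
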